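# Average-Reward Reinforcement Learning in Linear MDPs with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward linear Markov decision processes (MDPs) model an agent that learns along one unending trajectory in a large state space. With $d$ features and an optimal bias function of span at most $H$, regret $\widetilde O(H\sqrt{d^3T})$ is attainable in $T$ rounds. However, the algorithms that attain it keep all $T$ transitions, because they relabel the history whenever their value estimate changes. We show that the history is unnecessary. Our algorithm has the same regret, stores $\widetilde O(d^3)$ numbers, and uses $\widetilde O(d^3A)$ operations per round with $A$ actions. It needs no resets, mixing or feature coverage. We treat the Bellman target as a drifting linear parameter whose path length is bounded by monotonicity, and we estimate its increments on a hierarchy of scales. For tabular MDPs with $S$ states, the method gives regret $\widetilde O(H\sqrt{SAT})$ with $\widetilde O(SA)$ memory, improving the earlier model-free bound $\widetilde O(HS^5A^2\sqrt T)$.

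## 1 INTRODUCTION

In average-reward reinforcement learning, an agent interacts with an environment that is never reset and competes with the best long-run reward per round. This criterion suits continuing tasks such as routing and inventory control. An agent in such a task may run indefinitely, so its storage and its work per round should barely grow with its age.

The linear MDP (Jin et al., 2020) is the basic model for large state spaces. Its rewards and transition probabilities are linear in $d$ known features. Wei et al. (2021) studied its average-reward version, assuming only that the Bellman optimality equation has a solution of bounded span. They obtained $\sqrt T$ regret with a computationally inefficient algorithm, and Hong and Tewari (2025) obtained it in polynomial time. Both algorithms store the whole trajectory. The regression label of a transition is the current value estimate at its next state, so every change of that estimate requires the old states again.

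Memory can be saved in easier settings. In episodic linear MDPs, Zanette and Wainwright (2022) regenerate data by rerunning old policies from the initial distribution. Under uniform mixing and feature coverage, each policy can be evaluated from its own fresh data (Wei et al., 2021). Neither device is available under a span bound alone. Reductions to episodic or discounted problems need a horizon of order $\sqrt T$, which rules out methods whose memory or regret grows polynomially with the horizon. To our knowledge, the following question has remained open:

> *Can average-reward linear MDPs be learned with $\sqrt T$ regret and memory polylogarithmic in $T$?*

**Table 1.** Guarantees under a span bound $H$, without logarithmic factors.

| Model | Reference | Regret | Memory |
|---|---|---|---|
| Linear | Wei et al. (2021), inefficient | $H\sqrt{d^3T}$ | $T$ transitions |
| Linear | Hong and Tewari (2025) | $H\sqrt{d^3T}$ | $T$ transitions |
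| Linear | **Theorem 1** | $H\sqrt{d^3T}$ | $d^3$ |
| Tabular | Wei et al. (2020) | $H(SA)^{1/3}T^{2/3}$ | $SA$ |
| Tabular | Zhang and Xie (2023) | $HS^5A^2\sqrt T$ | $SA$ |
| Tabular | **Theorem 2** | $H\sqrt{SAT}$ | $SA$ |

**Our Results.** We answer the question affirmatively (Table 1). The algorithm rests on three observations.

1. If the value estimates decrease, their Bellman backups have path length $O(dH)$, however often they change.
2. A nonnegative increment of the value estimate can be learned from fresh data, with cumulative squared error proportional to its size. A hierarchy of such regressions therefore follows the moving target with total squared error $\widetilde O(d^3H^2)$.
3. A decreasing estimate is normally stored as a minimum of many upper bounds. Nearly all of them can be deleted if the rest are lowered by a small constant. The total lowering is at most $H$, and constant shifts cancel in the average-reward Bellman equation.

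## 2 RELATED WORK

**Average-Reward MDPs.** In the tabular case, the construction of Jaksch et al. (2010) gives an $\Omega(\sqrt{HSAT})$ lower bound. Boone and Zhang (2024) match it for large $T$, up to logarithms, by storing a transition model. Among model-free methods, Wei et al. (2020) obtained $T^{2/3}$ regret and Zhang and Xie (2023) reached $\sqrt T$. In the linear case, Wei et al. (2021) also gave an efficient algorithm with $T^{3/4}$ regret. Hong et al. (2025) reached $\sqrt T$ by clipped discounted value iteration, and Hong and Tewari (2025) made its computation independent of the number of states.

**Learning with Small Memory.** Jin et al. (2018) proved $\sqrt T$ regret for episodic tabular Q-learning. Zanette and Wainwright (2022) did so for episodic linear MDPs, with memory $\widetilde O(d^3h^2)$ for episodes of length $h$. George John et al. (2024) trade regret for memory by periodically discarding data.

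**Techniques.** Charging the error of a stale regression to the path length of its parameter is standard in drifting linear bandits (Cheung et al., 2019; Wang et al., 2023). Subtracting a frozen reference value is due to Sidford et al. (2018) and Zhang et al. (2020). Hierarchies of differences appear in multilevel Monte Carlo (Giles, 2008) and in streaming algorithms (Woodruff and Zhou, 2021). Our deletion schedule resembles exponential histograms (Datar et al., 2002).

Our regression weights combine the mean as a variance proxy (Wagenmaker et al., 2022) with an uncertainty term (Zhou and Gu, 2022; He et al., 2023). He et al. also use decreasing value estimates, with few updates, whereas ours change in every round. Competing with a prescribed reward level is known as satisficing (Hajiabolhassan and Ortner, 2023).

## 3 LINEAR MDPS

This section states the problem, builds the algorithm Lin-ClockUCB, and gives its guarantee.

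### 3.1 Problem Setting

The state space $\mathcal S$ is measurable and there are $A$ actions. In round $t$ the learner sees $s_t$ and chooses $a_t$. Write $z_t=(s_t,a_t)$. Given the past, the reward $r_t\in[0,1]$ has mean $r(z_t)$ and the next state has law $P(\cdot\mid z_t)$. We write $Pf(z)=\int f(s')P(\mathrm ds'\mid z)$ and $[x]_+=\max\{x,0\}$.

**Assumption 1.** There is a known measurable feature map $\phi$ with $\|\phi(z)\|_2\le1$ such that $r(z)=\phi(z)^\top\theta$ and $P(\cdot\mid z)=\phi(z)^\top\mu(\cdot)$. The unknown vector $\theta\in\mathbb R^d$ and signed measures $\mu$ satisfy $\|\theta\|_2\le\sqrt d$ and $\|\int f\,\mathrm d\mu\|_2\le\sqrt d$ for every measurable $f:\mathcal S\to[0,1]$.

**Assumption 2.** There are a number $J^*$ and a measurable function $v^*:\mathcal S\to[0,H]$, with $H\ge1$ known, such that
$$v^*(s)=\max_a q^*(s,a),\qquad q^*=r-J^*+Pv^*.$$

It follows that $J^*\in[0,1]$. The regret is $\mathrm{Reg}_T=\sum_{t=1}^T(J^*-r_t)$. As usual, memory counts stored real numbers. Time counts arithmetic operations, square roots, comparisons and feature evaluations.

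### 3.2 Algorithm and Regret Guarantee

The core is a routine Track$(J)$ that earns nearly $J$ per round whenever $J\le J^*$. An outer search then locates $J^*$.

Fix $T\ge2$ and $\delta\in(0,1)$. Let $M$ be the least positive integer with $2^M>3dMT$. Then $2^M\le6dMT$ and $M=O(\log(dT))$. Set
$$\Delta_j=\frac{2^jH}{T},\qquad g=\lceil\log_2(6dM^2)\rceil,$$
$$L=d\log(13T)+\log\frac{2(M+2)T^2}{\delta},\qquad \beta=6\sqrt L.$$

**Estimator.** A *regressor* receives pairs $(z_n,y_n)$ with $y_n\in[0,1]$. Starting from $\Lambda_0=I$ and $b_0=0$, it maintains
$$\hat u_n(z)=\phi(z)^\top\Lambda_n^{-1}b_n,\qquad \omega_n(z)=\beta\|\phi(z)\|_{\Lambda_n^{-1}}$$
through the updates
$$\sigma_n^2=[\hat u_{n-1}(z_n)]_++\omega_{n-1}(z_n),$$
$$\Lambda_n=\Lambda_{n-1}+\frac{\phi(z_n)\phi(z_n)^\top}{\sigma_n^2},\qquad b_n=b_{n-1}+\frac{y_n\phi(z_n)}{\sigma_n^2}.$$
Here $\sigma_n>0$, since no feature vector is zero. For $\alpha\ge1$, its lower estimate is $\ell_n^\alpha=[\hat u_n-\alpha\omega_n]_+$. The index $-1$ means the same as the index $0$.

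**Lemma 1.** *Let $u=\phi^\top w$ take values in $[0,1]$, with $\|w\|_2\le\sqrt d$. Suppose the points $z_n$ are chosen adaptively, and $y_n$ has mean $u(z_n)$ given the past and $z_n$. With probability at least $1-(13T)^de^{-L}$, the following hold for all $\alpha,\alpha'\ge1$ and $n\le n'\le T$:*

*(a) $0\le\ell_n^\alpha\le u$;*

*(b) $\ell_n^\alpha\le\ell_{n'}^{\alpha'}$ whenever $\alpha\ge\alpha'+2$;*

*(c) $\displaystyle\sum_{i=1}^T\big(u(z_i)-\ell_{i-2}^\alpha(z_i)\big)^2\le28(\alpha+1)^2\beta^2d\log(2T)\,\|u\|_\infty$.*

The proof is in Appendix A.1. Part (c) has no additive term, so we can afford many regressors if their targets are small.

**Clock and Snapshots.** The routine keeps a value estimate $V_t$, with $V_1\equiv H$, and a strictly increasing integer *clock* $c_t$, with $c_1=0$. For $0\le j\le M$, a *level-$j$ block* is a maximal run of rounds on which $\lfloor c_t/2^j\rfloor$ is constant. Each level-$(j+1)$ block consists of one or two level-$j$ blocks.

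The *snapshot* $V_t^j$ is the value estimate at the first round of the level-$j$ block containing $t$. Thus $V_t^0=V_t$, and $V_t^M\equiv H$ while $c_t<2^M$.

Every block has its own regressor. The label of round $t$ at level $j$ is
$$y_t^j=\operatorname{clip}_{[0,1]}\frac{(V_t^{j+1}-V_t^j)(s_{t+1})}{2H}\quad(j<M),\qquad y_t^M=\frac{1-r_t}{2H}.$$
Let $u_t^j(z)$ be the mean of this label at the pair $z$. This function is fixed when the block starts, and by Assumption 1 it satisfies the hypotheses of Lemma 1. When the clipping is inactive, telescoping gives
$$r-J+PV_t^j=1-J+H-2H\sum_{i=j}^Mu_t^i.\tag{1}$$

The regressors run one round late. In round $t$, each has received those rounds of its block that are at most $t-2$. Their estimates are therefore fixed before $s_t$ is drawn.

**Upper Confidence Bounds.** Let $\ell_t^{i,k}$ be the lower estimate of the level-$i$ regressor in round $t$, with multiplier $\alpha_k=2(M-k)+1$. Define
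$$B_t^{j,k}=1-J+H-2H\sum_{i=j}^M\ell_t^{i,k},\qquad F_t^k=\Delta_k+\max_{k\le j\le M}\big\{B_t^{j,k}-\Delta_j\big\}.\tag{2}$$
The function $B_t^{j,k}$ is an upper confidence bound for (1). We call $F_t^k$ a *piece of level $k$*. The maximum in (2) keeps a fine piece from falling far below a coarser one, which later allows us to delete it.

The routine stores a collection $\mathcal C$ of shifted pieces. At the start of round $t$,
$$Q_t(z)=\min_{F\in\mathcal C}F(z),\qquad V_t(s)=\max\Big\{-H,\ \max_aQ_t(s,a)\Big\}.$$

**Algorithm 1: Track$(J)$**

Initially $\mathcal C$ contains only the constant $H$, at level $M$. In rounds $t=1,2,\dots$, with ties broken in a fixed order:

1. Play $a_t\in\arg\max_aF_t^0(s_t,a)$, and observe $r_t$ and $s_{t+1}$.
2. Choose $j_t\in\arg\max_{0\le j\le M}\{B_t^{j,0}(z_t)-\Delta_j\}$.
3. Let $c_{t+1}$ be the least multiple of $2^{j_t}$ that exceeds $c_t$. Let $2^{k_t}$ be the largest power of two dividing $c_{t+1}$. If $c_{t+1}\ge2^M$, declare *overflow* and play a fixed action from now on.
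4. Insert $F_t^0,\dots,F_t^{k_t}$ into $\mathcal C$. Delete every member of level less than $k_t-g$. Subtract $2^{1-g}\Delta_{k_t}$ from every remaining member.
5. For $j\le k_t$, replace snapshot $j$ by $V_{t+1}$ and start a new regressor. For $j>k_t$, give regressor $j$ the pair $(z_{t-1},y_{t-1}^j)$ if round $t-1$ belongs to its block.

The only multiple of $2^{j_t}$ in $(c_t,c_{t+1}]$ is $c_{t+1}$. Hence the blocks that end in round $t$ are exactly those of levels $0,\dots,k_t$, and $k_t\ge j_t$.

Let $\xi_t=P(V_t^{j_t}-V_t)(z_t)$ be the error caused by the age of the selected snapshot. Let $\mathcal E$ be the event that all regressors of the first $T$ rounds satisfy the conclusions of Lemma 1.

**Lemma 2.** *On $\mathcal E$, no overflow occurs in the first $T$ rounds, and:*

*(a) $Q_{t+1}\le\min\{Q_t,F_t^0\}$ for all $t\le T$;*

*(b) $\xi_t\ge0$ and $\sum_{t\le T}\xi_t\le2dHM$;*

*(c) if $J\le J^*$, then $F_t^0\ge q^*-H$ for all $t\le T$.*

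The proof is in Appendix A.2. To state the guarantee of the routine, set
$$\Gamma=112(M+1)^2\beta^2d\log(2T),$$
$$K=2H(M+1)\sqrt{d\Gamma}+3H\sqrt L+3\sqrt{dHM}.\tag{3}$$

**Lemma 3.** *Let $0\le J\le J^*$. From any initial state, with probability at least $1-\delta/(2T)$, Track$(J)$ satisfies*
$$\sum_{t=1}^n(J-r_t)\le K\sqrt n\qquad\text{for all }n\le T.$$

The proof is in Appendix A.3.

**Search for the Optimal Gain.** A violation of this inequality indicates that $J>J^*$. A long run without violation shows that $J^*$ cannot be much smaller than $J$.

**Algorithm 2: Lin-ClockUCB**

Set $\underline J=0$ and $\gamma=1$. While $\gamma>T^{-1/2}$, run the following phase:

1. Start a new copy of Track$(J)$ from the current state, with $J=\underline J+\gamma/2$.
2. Run it for $N=\lceil(8K/\gamma)^2\rceil$ rounds. Abort after its $n$-th round if the sum of $J-r_t$ over the phase exceeds $K\sqrt n$.
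3. If the phase was not aborted, set $\underline J\leftarrow\underline J+\gamma/4$. In either case, set $\gamma\leftarrow3\gamma/4$.

Afterwards run Track$(\underline J)$ as a final phase. Stop when $T$ rounds have been played in total.

**Theorem 1.** *Let $\iota=\log(dT/\delta)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, Lin-ClockUCB satisfies*
$$\mathrm{Reg}_T\le7K\sqrt{T(2+2\log T)}=O\big(H\sqrt{d^3T}\,\iota^{7/2}\big).$$
*It always uses $O(d^3\log^5(dT))$ memory and $O(d^3A\log^5(dT))$ time per round.*

Up to logarithms, this is the regret of Wei et al. (2021) and Hong and Tewari (2025). The dependence of both memory and time per round on $T$ falls to polylogarithmic, and only the last two transitions are ever held. The proof is in Appendix A.4.

## 4 TABULAR MDPS

With finitely many states, the algorithm simplifies and its regret improves.

### 4.1 Problem Setting

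There are $S$ states and $A$ actions, and Assumption 2 holds. This covers every weakly communicating MDP with bias span at most $H$. We use one-hot features, so $d=SA$.

### 4.2 Algorithm and Regret Guarantee

Tab-ClockUCB differs from Lin-ClockUCB in two places.

**Estimator.** Redefine $L=\log(4d(M+2)T^3/\delta)$ and $\Gamma=10L(1+\log T)$, and compute $K$ from (3). A regressor keeps, for each pair $z$, the number $m$ of labels received there and their average $\bar y$. Its lower estimate is
$$\ell(z)=\Big[\bar y-\sqrt{2\bar yL/m}\Big]_+,$$
with $\ell(z)=0$ when $m=0$.

**Upper Confidence Bounds.** The function $Q_t$ is stored as a table, with $Q_1\equiv H$. Step 4 of Algorithm 1 becomes $Q_{t+1}=\min\{Q_t,F_t^0\}$.

**Theorem 2.** *With probability at least $1-\delta$, Tab-ClockUCB satisfies*
$$\mathrm{Reg}_T=O\big(H\sqrt{SAT}\,\log^{5/2}(SAT/\delta)\big).$$
*It uses $O(SA\log(SAT))$ memory.*

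This removes a factor $S^{9/2}A^{3/2}$ from the bound of Zhang and Xie (2023), at the cost of a logarithmic factor in memory. The dependence on $S$, $A$ and $T$ is optimal up to logarithms. The proof is in Appendix B.

## 5 ANALYSIS FRAMEWORK

We outline the proof of Lemma 3 here. The appendices give the complete argument.

**Drift.** The backups $PV_t$ lie in a space of dimension at most $d$. If $V_t$ decreases within $[-H,H]$, a barycentric spanner gives
$$\sum_t\|P(V_t-V_{t+1})\|_\infty\le2dH.\tag{4}$$
The clock advances by more than one only when the lower estimates certify a proportional amount of drift. So (4) also bounds the clock.

**Estimation.** At any one level, the nonzero targets are increments over disjoint time intervals. By (4), their sizes $\|u\|_\infty$ sum to at most $d$. Lemma 1(c) then bounds the squared error of the whole level by $d\Gamma=\widetilde O(d^3)$, however many blocks it has.

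**Deletion.** When a level-$m$ block ends, its piece exceeds each finer piece made in that block by at most $\Delta_m$. We postpone deletion until a block of level $m+g$ ends, so that one shift of size $2\Delta_m$ pays for up to $2^g$ blocks together. The factor $2^{-g}$ cancels the factor $d$ in (4), and the total shift stays below $H$.

**Remark.** In drifting bandits, even a constant path length forces regret of order $T^{2/3}$ (Cheung et al., 2019). We avoid this rate because the learner causes the drift. It can evaluate the old and new targets at the same next state, and their difference has small variance whenever it has small mean.

## 6 CONCLUSION

Average-reward linear MDPs can be learned with regret $\widetilde O(H\sqrt{d^3T})$ in one pass over a single trajectory, with memory and time per round polylogarithmic in $T$. In tabular MDPs, the same construction is within a factor $\widetilde O(\sqrt H)$ of the minimax regret and stores no transition model.

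We do not claim that the dependence on $d$ and $H$ is optimal. Our weights bound the variance of an increment by its mean, which is wasteful when the increment is nearly constant. Sharper variance estimates, memory below $d^3$, and an unknown span are natural next questions.

## A Analysis of Lin-ClockUCB

We prove Lemmas 1–3 in order and then Theorem 1. The auxiliary Lemmas 4 and 5 are in Appendix C.

### A.1 Proof of Lemma 1

Write $\phi_n=\phi(z_n)$. Since $\sigma_n^2\ge\beta\|\phi_n\|_2/\|\Lambda_{n-1}\|^{1/2}$ and $\beta\ge1$, the operator norms satisfy $\|\Lambda_n\|\le\|\Lambda_{n-1}\|+\|\Lambda_{n-1}\|^{1/2}$. Hence
$$\|\Lambda_n\|^{1/2}\le n+1\le2T.\tag{5}$$

**Confidence Interval.** Let $\eta_i=y_i-u(z_i)$ and $\chi_i=\mathbf 1\{\sigma_i^2\ge u(z_i)\}$, and put $Z_n=\sum_{i\le n}\chi_i\eta_i\phi_i/\sigma_i^2$. For a fixed $x\in\mathbb R^d$, define
$$Y_i=\chi_i\,\mathbf 1\{\|x\|_{\Lambda_{i-1}}\le\beta\}\,\eta_i\,\frac{x^\top\phi_i}{\sigma_i^2}.$$
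Every factor except $\eta_i$ is determined before $y_i$, so these are martingale differences.

When the second indicator is one, $|x^\top\phi_i|\le\omega_{i-1}(z_i)\le\sigma_i^2$. Thus $|Y_i|\le1$. A variable in $[0,1]$ has variance at most its mean, so the conditional variance of $Y_i$ is at most $(x^\top\phi_i)^2/\sigma_i^2$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{i\le n}\big(Y_i-(x^\top\phi_i)^2/\sigma_i^2\big)$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-L}$,
$$x^\top Z_n\le\|x\|_{\Lambda_n}^2+L\quad\text{for every }n\text{ with }\|x\|_{\Lambda_n}\le\beta.\tag{6}$$
Here we used that $\Lambda_i$ increases, so the condition at $n$ makes all the earlier norm indicators equal to one.

Take a $\beta/(24T)$-net of the Euclidean ball of radius $\beta/4$, with at most $(13T)^d$ points. Assume that (6) holds at each of them, which has the probability claimed in the lemma. If $Z_n\ne0$, the vector
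$$x^\circ=\frac\beta4\cdot\frac{\Lambda_n^{-1}Z_n}{\|Z_n\|_{\Lambda_n^{-1}}}$$
lies in this ball, because $\Lambda_n\succeq I$. By (5), some net point has $\|x-x^\circ\|_{\Lambda_n}\le\beta/12$. Then $\|x\|_{\Lambda_n}\le\beta/3$ and $x^\top Z_n\ge(\beta/6)\|Z_n\|_{\Lambda_n^{-1}}$. Now (6) gives
$$\|Z_n\|_{\Lambda_n^{-1}}\le\frac{2\beta}3+\frac{6L}\beta=\frac{5\beta}6.$$

If $\chi_1=\dots=\chi_n=1$, then $b_n-\Lambda_nw=Z_n-w$. Also $\|w\|_{\Lambda_n^{-1}}\le\sqrt d\le\beta/6$. Cauchy–Schwarz yields
$$|\hat u_n(z)-u(z)|\le\omega_n(z)\quad\text{for all }z.\tag{7}$$
This in turn implies $\chi_{n+1}=1$. By induction from $n=0$, (7) holds for all $n\le T$.

**Parts (a) and (b).** Part (a) follows from (7) and $u\ge0$. For (b), use $\omega_{n'}\le\omega_n$ to get
$$\hat u_n-\alpha\omega_n\le u-(\alpha-1)\omega_n\le u-(\alpha'+1)\omega_{n'}\le\hat u_{n'}-\alpha'\omega_{n'},$$
and take positive parts.

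**Part (c).** Let $\kappa_n=\|\phi_n\|_{\Lambda_{n-1}^{-1}}^2/\sigma_n^2$ and $\kappa_0=0$. Since $\det\Lambda_n=(1+\kappa_n)\det\Lambda_{n-1}$, (5) gives
$$\sum_{n\le T}\min\{1,\kappa_n\}\le2\log\det\Lambda_T\le4d\log(2T).\tag{8}$$

Fix $n$, and abbreviate $u=u(z_n)$ and $\omega=\omega_{n-1}(z_n)$. By (7), $\sigma_n^2\le u+2\omega$, so
$$\omega^2=\beta^2\kappa_n\sigma_n^2\le3\beta^2\kappa_n\max\{u,\omega\}.$$
If $\omega\le u$, then $\omega^2\le3\beta^2\kappa_nu$. If $\omega>u$, then $\omega\le3\beta^2\kappa_n$ and $u^2\le u\omega\le3\beta^2\kappa_nu$. As $u^2\le u$ always, we obtain
$$\min\{u,\omega\}^2\le3\beta^2u\min\{1,\kappa_n\}.$$

To handle the delay, note that $\Lambda_{n-1}\preceq(1+\kappa_{n-1})\Lambda_{n-2}$. Thus $\omega_{n-2}(z_n)^2\le2\omega^2$ unless $\kappa_{n-1}>1$, and so
$$\min\{u,\omega_{n-2}(z_n)\}^2\le6\beta^2u\min\{1,\kappa_n\}+u\min\{1,\kappa_{n-1}\}.$$
Finally, (7) gives $0\le u-\ell_{n-2}^\alpha(z_n)\le(\alpha+1)\min\{u,\omega_{n-2}(z_n)\}$. Square, sum over $n$, and apply (8) with $6\beta^2+1\le7\beta^2$. ∎

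### A.2 Proof of Lemma 2

Let $U_t=\sum_{p<t}2^{1-g}\Delta_{k_p}$ be the total shift before round $t$. The first two steps below concern rounds before any overflow. The third shows that overflow does not occur.

**Size of the Shifts.** Suppose rounds $t'\le t''$ lie in one level-$m$ block. Then $c_{t'+1},\dots,c_{t''}$ are distinct integers strictly between two consecutive multiples of $2^m$. For each $i<m$, exactly $2^{m-1-i}$ integers in that range are divisible by $2^i$ but not by $2^{i+1}$. Hence $\sum_{p=t'}^{t''-1}2^{k_p}\le m2^{m-1}$, and
$$U_{t''}-U_{t'}\le m2^{-g}\Delta_m\le\Delta_m.\tag{9}$$
Taking $m=M$ and $t'=1$, and using $\Delta_M\le6dMH$ and $2^g\ge6dM^2$, we get
$$U_t\le H.\tag{10}$$

**Monotonicity.** Again let $t'\le t''$ lie in one level-$m$ block, and let $k<m$. For $i\ge m$, the same level-$i$ regressor is active in both rounds. Since $\alpha_k\ge\alpha_m+2$, Lemma 1(b) gives $\ell_{t'}^{i,k}\le\ell_{t''}^{i,m}$. Hence $B_{t''}^{j,m}\le B_{t'}^{j,k}$ for all $j\ge m$, and (2) implies
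$$F_{t''}^m\le F_{t'}^k+\Delta_m.\tag{11}$$

Let $F$ be any member of $\mathcal C$ just after the insertions of round $t$. For (a), it suffices to show that $Q_{t+1}\le F$. This is clear if $F$ is not deleted in round $t$.

Otherwise $F$ has a level $k<m:=k_t-g$, and $F=F_{t'}^k-(U_t-U_{t'})$ for some $t'\le t$. Let $t''$ be the last round of the level-$m$ block containing $t'$. Since $k_t\ge m$, we have $t''\le t$, and $F_{t''}^m$ was inserted in round $t''$.

That piece was not deleted in rounds $t'',\dots,t-1$, because such a deletion would also have removed $F$. It is not deleted in round $t$ either. The shift in round $t$ equals $2\Delta_m$, so (11) and (9) give
$$Q_{t+1}\le F_{t''}^m-(U_t-U_{t''})-2\Delta_m\le F+(U_{t''}-U_{t'})-\Delta_m\le F.$$

**No Overflow.** Let $n\le T$, and suppose that no overflow occurs before round $n$. By the previous step, $H=V_1\ge\dots\ge V_n\ge-H$. The clipping of labels is therefore inactive, and (1) holds for $t\le n$. The choice of $j_t$ and Lemma 1(a) give
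$$\Delta_{j_t}-\Delta_0\le\big(B_t^{j_t,0}-B_t^{0,0}\big)(z_t)=2H\sum_{i<j_t}\ell_t^{i,0}(z_t)\le2H\sum_{i<j_t}u_t^i(z_t)=\xi_t.$$
Equivalently, $2^{j_t}\le1+T\xi_t/H$.

If $j_t=0$, then $\xi_t=0$. Now fix $j\ge1$. A round with $j_t=j$ ends its level-$j$ block, so such rounds lie in different blocks. If that block began in round $\tau$, then
$$\xi_t\le\sum_{p=\tau}^{t-1}\|P(V_p-V_{p+1})\|_\infty.$$
By Lemma 4, these rounds contribute at most $2dH$ in total. Summing over $j$ gives $\sum_{t\le n}\xi_t\le2dHM$. Therefore
$$c_{n+1}\le\sum_{t\le n}2^{j_t}\le T+2dMT<2^M.$$
Induction on $n$ excludes overflow, and completes the proof of (a) and (b).

**Optimism.** Let $J\le J^*$. We claim that $Q_t\ge q^*-U_t$. This holds for $t=1$, since $q^*\le H$. If it holds at $t$, then $V_t^k\ge V_t\ge v^*-U_t$ for every $k$. By (1), (2) and Lemma 1(a),
$$F_t^k\ge B_t^{k,k}\ge r-J+PV_t^k\ge q^*-U_t.$$
So every member of $\mathcal C$ is at least $q^*-U_t$ before the shift, and at least $q^*-U_{t+1}$ after it. This proves the claim. The last display and (10) give (c). ∎

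### A.3 Proof of Lemma 3

**Good Events.** There are at most $T(M+1)$ choices of a starting round and a level. For each, condition on the past and apply Lemma 1 to the regressor started there, if any. For this purpose, imagine that it keeps its label function after its block ends. This gives $\Pr(\mathcal E^c)\le T(M+1)(13T)^de^{-L}$.

Define $W_t(s)=\operatorname{clip}_{[-H,H]}\max_aF_t^0(s,a)$, with $W_t=0$ after an overflow. Because of the delay, $W_{t+1}$ is determined by the history up to $z_t$. Therefore
$$X_t=r(z_t)+PW_{t+1}(z_t)-r_t-W_{t+1}(s_{t+1})$$
is a martingale difference with conditional range at most $3H$. By Lemma 5(a), with probability at least $1-Te^{-L}$, we have $\sum_{t<n}X_t\le3H\sqrt{nL}$ for all $n\le T$. By the choice of $L$, this event and $\mathcal E$ hold together with probability at least $1-\delta/(2T)$. Assume both.

**One Round.** Let $e_t^i=(u_t^i-\ell_t^{i,0})(z_t)\ge0$. Lemma 2(c) gives $\max_aF_t^0(s_t,a)\ge-H$, so $W_t(s_t)\le F_t^0(z_t)$. By the choice of $j_t$ and by (1),
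$$W_t(s_t)\le B_t^{j_t,0}(z_t)\le r(z_t)-J+PV_t(z_t)+\xi_t+2H\sum_{i=0}^Me_t^i.\tag{12}$$

**Drift.** Lemma 2(a) implies $W_{t+1}\ge V_{t+2}$. Hence
$$\begin{aligned}
&\sum_{t\le n}\big(r(z_t)-r_t+PV_t(z_t)-W_t(s_t)\big)\\
&\quad=r(z_n)-r_n+PV_n(z_n)-W_1(s_1)+\sum_{t<n}\big(X_t+P(V_t-W_{t+1})(z_t)\big)\\
&\quad\le3H+3H\sqrt{nL}+\sum_{t<n}\|P(V_t-V_{t+2})\|_\infty\\
&\quad\le3H+3H\sqrt{nL}+4dH,
\end{aligned}$$
where the last step uses Lemma 4.

**Estimation.** Fix $i<M$ and consider a level-$(i+1)$ block. Its first level-$i$ block has target zero, since the two snapshots coincide. Its second, if there is one, has target $P(V_\tau-V_{\tau'})/(2H)$, where $\tau<\tau'$ both lie in the level-$(i+1)$ block. These intervals are disjoint, so by Lemma 4 the norms $\|u\|_\infty$ of all level-$i$ targets sum to at most $d$. The single level-$M$ target has norm at most $1\le d$.

Lemma 1(c) with $\alpha=2M+1$ now gives $\sum_{t\le T}(e_t^i)^2\le d\Gamma$ for every $i$. By Cauchy–Schwarz,
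$$\sum_{t\le n}e_t^i\le\sqrt{nd\Gamma}.\tag{13}$$

**Combination.** Sum (12) over $t\le n$ and insert these bounds and Lemma 2(b). Since $3H+4dH+2dHM\le9dHM$,
$$\sum_{t\le n}(J-r_t)\le9dHM+3H\sqrt{nL}+2H(M+1)\sqrt{nd\Gamma}.$$
The left side is also at most $n$. We may therefore replace $9dHM$ by $\min\{n,9dHM\}\le3\sqrt{dHMn}$, which gives $K\sqrt n$. ∎

### A.4 Proof of Theorem 1

**Good Events.** Assumption 2 gives
$$r_t-J^*\le v^*(s_t)-v^*(s_{t+1})+\big[r_t+v^*(s_{t+1})-r(z_t)-Pv^*(z_t)\big].$$
The bracket is a martingale difference with conditional range at most $2H$. By Lemma 5(a), with probability at least $1-T^2e^{-L}\ge1-\delta/2$, every interval of $n$ consecutive rounds satisfies
$$\sum_t(r_t-J^*)\le H+2H\sqrt{nL}\le K\sqrt n.\tag{14}$$

At most $T$ phases are played, and each is a truncated run of Track. Condition on the history at the start of each phase. With probability at least $1-\delta/2$, the conclusion of Lemma 3 then holds in every phase with $J\le J^*$. Assume both events.

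**Correctness of the Search.** We show by induction that $J^*\in[\underline J,\underline J+\gamma]\subseteq[0,1]$. If a phase is aborted, then $J^*<J=\underline J+\gamma/2$, so the new interval contains $J^*$. If it is completed without aborting, then (14) gives
$$NJ-K\sqrt N\le NJ^*+K\sqrt N.$$
Thus $J^*\ge J-2K/\sqrt N\ge\underline J+\gamma/4$, and again the new interval contains $J^*$.

**Regret.** Consider a search phase that lasts $n\le N\le(9K/\gamma)^2$ rounds. The abort rule gives $\sum_t(J-r_t)\le K\sqrt{n-1}+1\le2K\sqrt n$. Moreover,
$$n(J^*-J)\le n\gamma/2\le5K\sqrt n.$$
So the phase has regret at most $7K\sqrt n$. A final phase of length $n$ has regret at most $K\sqrt n+n/\sqrt T\le2K\sqrt n$.

There are at most $1+\lceil\log_{4/3}\sqrt T\rceil\le2+2\log T$ phases, and their lengths sum to $T$. Cauchy–Schwarz gives the stated bound. Its order follows from $M=O(\iota)$, $L=O(d\iota)$ and $\Gamma=O(d^2\iota^4)$.

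**Memory and Time.** A piece of level $k<M$ is inserted only when the clock lands on a multiple of $2^k$. All such pieces are deleted whenever $\lfloor c_t/2^{k+g+1}\rfloor$ changes. Hence at most $2^{g+1}$ of them survive a round, and $|\mathcal C|=O(M2^g)=O(dM^3)$.

A piece is described by its level, an offset, and at most $M+1$ pairs $(\Lambda^{-1}b,\Lambda^{-1})$. Storing it, or evaluating it at one pair $z$, costs $O(d^2M)$. Each of the $M+1$ snapshots is a copy of $\mathcal C$, so the memory is $O(d^3M^5)$.

A round evaluates the snapshots at one state, copies at most $M$ of them, and makes at most $M+1$ rank-one updates. This takes $O(d^3AM^5)$ time. These bounds do not depend on the good events. ∎

## B Analysis of Tab-ClockUCB

**Proof of Theorem 2.** Apply Lemma 5(b) to the successive labels at each pair $z$ of each regressor. In one run of Track, except with probability $2d(M+1)T^2e^{-L}$, every average $\bar y$ of $m\ge1$ labels with mean $u=u(z)$ satisfies
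$$(\bar y-u)^2\le2\max\{\bar y,u\}L/m.$$
Call this event $\mathcal E$. On it, $0\le\ell(z)\le u$, which replaces Lemma 1(a).

If $\bar y\le u$, then $u-\ell(z)\le2\sqrt{2uL/m}$. If $\bar y>u$, then $u-\ell(z)\le\sqrt{2uL/m}$, because $y\mapsto[y-\sqrt{2yL/m}]_+$ is nondecreasing. So $(u-\ell(z))^2\le8uL/m$ in both cases. The same quantity is also at most $u$, including when $m=0$.

At the $p$-th visit to $z$ in a block, at least $p-2$ labels have been received there. The squared error of a regressor is therefore at most
$$\big(2+8L(1+\log T)\big)\sum_zu(z)\le\Gamma\sum_zu(z).\tag{15}$$

Lemma 2(a) now holds by definition, with $U_t=0$. The proofs of no overflow and optimism used only monotonicity, the bound $U_t\le H$, Lemma 1(a) and Lemma 4, so they still apply.

For a fixed level and a fixed $z$, the targets sum to at most one. For levels below $M$, this is because they are increments of the monotone sequence $PV_t(z)/(2H)$ over disjoint intervals. Level $M$ has a single target. Hence (15) gives $\sum_t(e_t^i)^2\le d\Gamma$, and (13) holds.

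The rest of Appendix A.3 is unchanged, with failure probability at most $2d(M+2)T^2e^{-L}=\delta/(2T)$. The regret argument of Appendix A.4 then applies with $K=O(H\sqrt d\,\iota^2)$. The algorithm stores $O(M)$ tables of size at most $SA$. ∎

## C Technical Lemmas

The first lemma uses the barycentric spanners of Awerbuch and Kleinberg (2008). The algorithms never compute one.

**Lemma 4 (Path length of monotone backups).** *Under Assumption 1, if $H\ge V_1\ge\dots\ge V_n\ge-H$ are measurable, then*
$$\sum_{t<n}\|P(V_t-V_{t+1})\|_\infty\le2dH.$$

*Proof.* Let $d'\le d$ be the dimension of the span of the features, and fix $\rho>1$. Choose pairs $z^{(1)},\dots,z^{(d')}$ whose features have absolute determinant, within that span, at least $1/\rho$ times the supremum. By Cramer's rule, every $\phi(z)$ is a combination of these features with coefficients in $[-\rho,\rho]$. For bounded $f\ge0$, linearity gives
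$$\|Pf\|_\infty\le\rho\sum_{i\le d'}Pf(z^{(i)}).$$
Take $f=V_t-V_{t+1}$ and sum over $t$. The right side telescopes to at most $2\rho dH$. Let $\rho\downarrow1$. ∎

**Lemma 5 (Hoeffding, 1963, in martingale form).**

*(a) If $X_1,\dots,X_n$ are martingale differences, each conditionally supported in an interval of length $R$, then $\Pr\big(\sum_iX_i>R\sqrt{nL/2}\big)\le e^{-L}$.*

*(b) If $y_1,\dots,y_m\in[0,1]$ each have conditional mean $u$ given the past, then their average satisfies $m\,\mathrm{kl}(\bar y,u)\le L$ with probability at least $1-2e^{-L}$. Here $\mathrm{kl}$ is the Bernoulli relative entropy, and $\mathrm{kl}(\bar y,u)\ge(\bar y-u)^2/(2\max\{\bar y,u\})$.*
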